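# A Mixture Representation of the Empirical Likelihood Weights in Two-Group Comparisons Given a U-Statistic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized empirical likelihood of Yu, Yang, Vexler and Hutson, which assigns a free weight to each pair of observations from two independent groups. The fitted weights make the groups dependent, so they do not describe a population in the null hypothesis. We ask whether they describe a mixture of such populations. For a bounded nondegenerate scalar kernel, we show that under the null hypothesis they do so exactly, with probability tending to one, if and only if the kernel compares distributions intransitively. This condition holds for the Wilcoxon-Mann-Whitney kernel with overlapping continuous groups and fails for a difference of means. In the multivariate case, a rank condition gives the representation on a fixed neighborhood of the true parameter. As applications, we obtain optimal tests for block and sequential designs. In particular, the sign test remains most powerful against all sufficiently small stochastically ordered effects when the two members of each block are known to be independent, although it can be beaten at large effects.

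## 1. Introduction

In this paper we ask what the weights represent in the empirical likelihood (EL) proposed by Yu et al. [1] for two-group U-statistics. That method gives a weight $w_{ij}$ to every pair $(X_i,Y_j)$ and reads it as the estimated probability of the pair. The groups are independent, but the fitted table is generally not the product of its margins. Thus it is not the distribution of $(X,Y)$ in any null population, and the method seems to discard known information. We show that the table is nevertheless often an exact mixture of null populations, and we determine when this happens.

The EL approach [2] maximizes a nonparametric likelihood subject to the hypothesis of interest. For a kernel $h$ and a hypothesized value $\theta_0$ of its mean, the weights of [1] solve

$$\max\Big\{\prod_{i,j}w_{ij}:\ w_{ij}\ge0,\ \sum_{i,j}w_{ij}=1,\ \sum_{i,j}w_{ij}h(X_i,Y_j)=\theta_0\Big\}. \tag{1}$$

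Imposing independence would make the constraint bilinear. Wood et al. [3] handled such constraints by linearization, and Jing et al. [4] by jackknife pseudo-values. Yuan et al. [5] used free weights in the one-sample setting. These works address computation and limiting distributions, and not the relation between free weights and the independent model.

That relation matters because mixtures of null distributions limit the power of tests. They supply least favorable distributions [6], and they determine the optimal e-variables used in sequential testing [7, 8]. If any dependence within a pair is allowed, the hypothesis is linear and these questions are settled. The sign test is then optimal by a classical argument [6], and every e-variable is dominated by an affine function of the kernel [9, 10]. Under independence the hypothesis is smaller and not convex, so those results do not apply. For independent pairs, Ramdas [11] treats the different null hypothesis that the two distributions are equal. In optimization, Dey et al. [12] showed that the convex hull of one bilinear constraint on a box has a second-order cone representation. We need instead to know whether a particular table lies in such a hull, uniformly as the dimension grows.

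The answer turns on intransitivity. It has long been known that comparisons based on $P(X<Y)$ can form cycles [13, 14], and Lumley and Gillen [15] characterized the two-sample tests that are transitive. To our knowledge, intransitivity has not previously been connected with EL weights or with the value of independence.

Section 2 states the representation theorems, and Section 3 applies them to the rank-based tests considered in [1]. Section 4 derives the consequences for block and sequential designs. Section 5 discusses limitations. The longer proofs are collected in the Appendix.

## 2. Main Results

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent random samples from distributions $F$ and $G$ on Euclidean spaces. For limits, let $n=n_1+n_2\to\infty$ and $n_1/n\to r\in(0,1)$. Let $h(x,y)$ be a bounded measurable kernel with values in $\mathbb R^q$. Write $\theta(F',G')=\iint h\,dF'dG'$ and $\theta=\theta(F,G)$, and put

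$$a(x)=Eh(x,Y)-\theta,\qquad b(y)=Eh(X,y)-\theta .$$

We assume that $a(X)$ and $b(Y)$ have nonsingular covariance matrices. For $q=1$ their variances are denoted by $\sigma_{10}^2$ and $\sigma_{01}^2$, and $\eta^2=\operatorname{Var}h(X,Y)$.

The solution of (1) and the log-likelihood ratio statistic are

$$w_{ij}=\frac{1}{n_1n_2\,[1+\hat\lambda^T\{h(X_i,Y_j)-\theta_0\}]},\qquad l(\theta_0)=-2\sum_{i,j}\log(n_1n_2w_{ij}), \tag{2}$$

where $\hat\lambda$ is determined by the constraint. The population version of the weights is the probability measure

$$dW=\frac{dF\,dG}{e^*},\qquad e^*(x,y)=1+\lambda^T\{h(x,y)-\theta_0\},\qquad \int h\,dW=\theta_0 . \tag{3}$$

The population version of $l(\theta_0)/(2n_1n_2)$ is $J=E\log e^*(X,Y)$.

Call $(F',G')$ a *null pair* if $\theta(F',G')=\theta_0$, with no other restriction on the two distributions. A *null mixture* is a distribution $\int F_s\otimes G_s\,\pi(ds)$ in which every $(F_s,G_s)$ is a null pair. For the weights, this means that there are probability vectors $\pi$, $\mu_s$ and $\nu_s$ with

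$$w_{ij}=\sum_s\pi_s\,\mu_{si}\,\nu_{sj},\qquad \sum_{i,j}\mu_{si}\nu_{sj}h(X_i,Y_j)=\theta_0\ \text{ for every }s. \tag{4}$$

In words, the population consists of latent strata, and in each stratum the groups are independent and the null hypothesis is true.

Every null mixture satisfies the constraint in (1), but the converse is false. For example, let $h=y-x$. In a null mixture the stratum means of $X$ and $Y$ differ by a constant, so $\operatorname{Cov}(X,Y)\ge0$. On the other hand, (2) gives

$$(w_{ij}w_{km})^{-1}-(w_{im}w_{kj})^{-1}=(n_1n_2\hat\lambda)^2(X_k-X_i)(Y_m-Y_j).$$

The covariance under the weights equals the sum of $(w_{ij}w_{km}-w_{im}w_{kj})(X_k-X_i)(Y_m-Y_j)$ over $X_i<X_k$ and $Y_j<Y_m$. It is therefore negative unless $\hat\lambda=0$ or a sample is constant. Apart from these cases, (4) never holds for a difference of means.

We begin with $q=1$. Say that $h$ is *intransitive* at $(F,G)$ if there are distributions $F'$ and $G'$, with bounded densities relative to $F$ and $G$, such that

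$$\theta(F',G')=\theta\qquad\text{and}\qquad\{\theta(F',G)-\theta\}\{\theta(F,G')-\theta\}>0. \tag{5}$$

Replacing either group alone moves the parameter in the same direction, yet replacing both leaves it unchanged. For $P(X<Y)$ with $\theta=1/2$, this is a cycle such as $F'\prec G\sim F\prec G'\sim F'$. The *rank* of a scalar kernel is the rank, possibly infinite, of its integral operator from $L^2(F)$ to $L^2(G)$.

*Theorem 1: Let $q=1$ and $\theta_0=\theta$. The probability that the weights form a null mixture tends to one if and only if $h$ is intransitive at $(F,G)$. The kernel is intransitive whenever $h-\theta$ has rank at least three.*

The next result allows several constraints and also covers false null hypotheses.

*Theorem 2: Suppose that $t^T(h-\theta)$ has rank at least $3q$ for every nonzero $t\in\mathbb R^q$. There are $\varepsilon,c,C>0$ with the following properties.*

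*(i) Every probability measure $V$ with $|dV/d(F\otimes G)-1|\le\varepsilon$ and $\int h\,dV=\theta_0$ is a null mixture.*

*(ii) If $|\theta_0-\theta|\le\varepsilon$, then $W$ exists, $e^*$ is bounded away from zero, and $W$ is a null mixture. Its components can be chosen so that $F\ll F_s$ and $G\ll G_s$.*

*(iii) With probability at least $1-C\exp\{-c\min(n_1,n_2)\}$, the weights exist and satisfy (4) for all $\theta_0$ with $|\theta_0-\theta|\le\varepsilon$.*

Whenever (4) holds, (1) is also the maximum of $\prod w_{ij}$ over null mixtures. Thus $l(\theta_0)$ is exactly the likelihood ratio statistic for the model with latent strata.

There is a dual description. An *e-variable* is a function $e(x,y)\ge0$ whose mean is at most one under every null pair. By (4), $\sum w_{ij}e(X_i,Y_j)\le1$. Jensen's inequality then gives, on the event in (iii),

$$l(\theta_0)=2\max_{e}\sum_{i,j}\log e(X_i,Y_j),$$

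and the maximum is attained by $1+\hat\lambda^T(h-\theta_0)$.

The representation does not extend to general kernels having two or more arguments from one group. Suppose that such a scalar kernel has a nonzero second-order Hoeffding component in $(x_1,x_2)$. There is then a bounded centered $f$ with $E\{f(X_1)f(X_2)h\}\ne0$, and the analog of (3) satisfies

$$\int f(x_1)f(x_2)\,dW=-\lambda E\{f(X_1)f(X_2)h\}+O(\lambda^2).$$

This is negative for all nearby $\theta_0$ on one side of $\theta$, whereas it is nonnegative under any mixture of random samples.

## 3. Adaptations to Rank-Based Tests

### 3.1 The area under the ROC curve

Let $h=I(x<y)$, so that $\theta$ is the area under the ROC curve (AUC). For $\theta,\theta_0\in(0,1)$,

$$e^*=\frac{\theta}{\theta_0}\,I(x<y)+\frac{1-\theta}{1-\theta_0}\,I(x\ge y). \tag{6}$$

Suppose that there are sets $A_1<B_1<A_2<B_2<A_3<B_3$ with $F(A_k)>0$ and $G(B_k)>0$. Then $a$ and $b$ are nonconstant. On these sets $h-\theta$ has the matrix $U-\theta\mathbf 1\mathbf 1^T$, where $U$ is the upper triangular matrix of ones. Its determinant is $1-\theta\neq0$, which gives the following result.

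*Corollary 1: Theorem 2 applies to the AUC whenever such sets exist. In particular, it applies when $F$ and $G$ have positive densities on a common interval.*

For this kernel we can say more about the admissible distance between $\theta$ and $\theta_0$.

*Corollary 2: (i) There is a universal constant $\varepsilon_0>0$ such that $W$ is a null mixture whenever $\theta_0=1/2$, the distribution functions are continuous with $G\le F$, and $\theta\le1/2+\varepsilon_0$.*

*(ii) Suppose that, for some nondecreasing function $z$, both $z(X)$ and $z(Y)$ have continuous distributions symmetric about zero. Then $W$ is a null mixture for every $\theta_0\in(0,1)$.*

*(iii) Let $F$ and $G$ be uniform on $(0,1)$ and $(d,1+d)$, with $3/4<\theta<1$ and $\theta_0=1/2$. Then $W$ is not a null mixture, and some bounded positive e-variable satisfies $E\log e>J$.*

Part (ii) includes any continuous $F=G$, as well as two normal distributions with equal means and unequal variances. The proof is in the Appendix.

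### 3.2 Correlated AUCs and multivariate rank tests

Let $F$ and $G$ have densities on $\mathbb R^p$ that are positive on a common open box. Consider $\sum_kt_kI(x_k<y_k)$ with, say, $t_1\ne0$. For any $R$, choose $R$ small boxes for each group. Let them alternate in the first coordinate, with all the $X$-boxes below all the $Y$-boxes in the other coordinates.

On these boxes the centered kernel has the matrix $t_1U$ plus a constant matrix, so its rank is at least $R-1$. The two projections are continuous and strictly monotone in the first coordinate on the common box, and hence have positive variances.

*Corollary 3: Under these conditions, Theorem 2 applies to the difference of two correlated AUCs and to the multivariate Wilcoxon-Mann-Whitney kernel $(I(x_k<y_k))_{k\le p}$.*

### 3.3 Censored survival times

Gehan's kernel equals the sign of the difference when both times are uncensored. Suppose that the uncensored times of both groups have positive subdensities on a common interval. Alternating subintervals again give infinite rank, and each projection is strictly monotone along the uncensored times in that interval.

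*Corollary 4: Under this condition, Theorem 2 applies to Gehan's kernel.*

## 4. An Application to Block and Sequential Designs

Consider $N$ blocks, each containing one subject from each group. All $2N$ responses are independent, with $X_i\sim F_i$ and $Y_i\sim G_i$. The hypothesis that the effect equals $\theta_0$ in every block is

$$H_0^*:\ \theta(F_i,G_i)=\theta_0,\qquad i=1,\dots,N.$$

A product of $N$ null mixtures is a mixture of distributions in $H_0^*$. Therefore, *a level $\alpha$ test of $H_0^*$ also has level $\alpha$ under every product of null mixtures.*

For the AUC, $S=\sum_iI(X_i<Y_i)$ is binomial under $H_0^*$. The sign test rejects for large $S$, with randomization at the boundary. Suppose that all blocks have a common AUC $\theta>\theta_0$, and let $W_i$ be the measure (3) for block $i$. By (6), the likelihood ratio of the alternative to $W_1\otimes\dots\otimes W_N$ is an increasing function of $S$. Corollary 2 and the Neyman-Pearson lemma give the following result.

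*Corollary 5: For every $N$ and $\alpha$, the sign test of $H_0^*$ with $\theta_0=1/2$ is uniformly most powerful against all alternatives with continuous $G_i\le F_i$ and a common AUC in $(1/2,1/2+\varepsilon_0]$. For any $\theta_0<1/2$, it is most powerful against every alternative with continuous $F_i=G_i$.*

The second statement covers the usual design alternative of a noninferiority trial, with any margin.

The first statement is false for $\varepsilon_0>1/4$. To see this, take $e$ from Corollary 2(iii) and choose $J<J_2<J_1<E\log e$. The test that rejects when $\prod_i e(X_i,Y_i)\ge\exp(NJ_1)$ has level $\exp(-NJ_1)$, and its power tends to one. At that level the power of the sign test is at most

$$P\Big\{\prod_i e^*(X_i,Y_i)>\exp(NJ_2)\Big\}+\exp\{N(J_2-J_1)\}\to0 .$$

For a general scalar kernel we obtain the local power envelope. Let $\Phi$ be the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$ with $\alpha<1/2$.

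*Corollary 6: Let $q=1$, and let $(F,G)$ be a null pair satisfying the conditions of Theorem 2. Suppose that every block follows $(1+N^{-1/2}f)F$ and $(1+N^{-1/2}g)G$, where $f,g$ are bounded and centered and $\Delta=E(af)+E(bg)>0$. Among tests whose size over $H_0^*$ has upper limit at most $\alpha$, the largest limiting power is $\Phi(\Delta/\eta-z_\alpha)$.*

The proof is in the Appendix. When the null hypothesis requires identical blocks, the one-sided test based on the full U-statistic has the same limiting power with $\sigma_{10}^2+\sigma_{01}^2$ in place of $\eta^2$. The relative efficiency is thus

$$(\sigma_{10}^2+\sigma_{01}^2)/\eta^2 .$$

With $n_1=n_2=N$, this is the coefficient of $\chi_1^2$ in the limit of $l(\theta_0)/N$ found in [1]. That coefficient is therefore the efficiency of the best test that remains valid when the blocks differ. It equals $2/3$ for the AUC at a continuous $F=G$.

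A similar limitation arises without any heterogeneity when pairs are monitored sequentially. Let $M_0=1$, and let $M_N\ge0$ be a function of the first $N$ pairs. Call $(M_N)$ a *test supermartingale* if it is a supermartingale whenever the pairs are sampled independently from a single null pair. Such a process may compare each new observation with all the earlier ones.

*Corollary 7: Under the conditions of Theorem 2, let $|\theta_0-\theta|\le\varepsilon$ and let the pairs be sampled from $F\otimes G$. Every test supermartingale satisfies $E\log M_N\le NJ$ and $\limsup N^{-1}\log M_N\le J$ almost surely. Both bounds are attained by $\prod_{i\le N}e^*(X_i,Y_i)$.*

Indeed, for each component in Theorem 2(ii), the integral of $M_N$ over the last pair against $F_s\otimes G_s$ is at most $M_{N-1}$. Since $F\ll F_s$ and $G\ll G_s$, this holds for almost every history under $F\otimes G$. By Fubini's theorem, the same inequality holds for $W$. Hence $M_N/\prod_{i\le N}e^*(X_i,Y_i)$ is a nonnegative supermartingale under $F\otimes G$, and it is almost surely bounded. Jensen's inequality and the strong law give the result.

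For the AUC, Corollary 7 says that the best test supermartingale against a nearby alternative uses only the signs within pairs. Comparisons between different pairs, on which the Wilcoxon-Mann-Whitney statistic rests, cannot improve it.

## 5. Concluding Remarks

The free weights of [1] have an exact probabilistic meaning for intransitive kernels. They are the distribution of a pair drawn from one latent stratum, in a population where independence and the null hypothesis hold stratum by stratum. The same representation identifies a least favorable distribution for block designs and the optimal test supermartingale for sequential designs.

Some limitations remain. The constants supplied by our proof are small, and we have not optimized them. We know only that the largest valid $\varepsilon_0$ lies in $(0,1/4]$. The rank bound $3q$ cannot be lowered for $q=1$, by the difference of means, but we do not know the best bound for $q>1$. Finally, Corollary 7 concerns supermartingales in the filtration of the pairs. It does not cover general e-processes, for which see [16].

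## Appendix

For a bounded kernel $\psi$ and finite signed measures $\mu,\nu$, write $[\mu,\nu]=\iint\psi\,d\mu\,d\nu$. We identify bounded functions $f(x)$, $g(y)$ and $\phi(x,y)$ with the measures $fF$, $gG$ and $\phi\cdot(F\otimes G)$. Thus $1\otimes1=F\otimes G$. The supremum norm is $\|\cdot\|$, and $\delta_x$ is a point mass.

A vector function is *$\kappa$-independent* if its second moment matrix is at least $\kappa I$. If a bounded function $k(y)$ is $\kappa$-independent with second moment matrix $M$, then $g=k^TM^{-1}z$ solves

$$\int gk\,dG=z,\qquad \|g\|\le\|k\|\,|z|/\kappa . \tag{A.1}$$

The same holds for functions of $x$.

**Lemma 1.** *For each $q$ and $\kappa\in(0,1)$ there is $\varepsilon_1>0$ with the following property. Let $F,G$ be any distributions, let $\|\psi\|\le1/\kappa$, and let $[\delta_x,1]$ and $[1,\delta_y]$ be $\kappa$-independent. Assume one of the following conditions.*

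*(A) $q=1$, and there are functions $0\le u,v\le1/\kappa$ with $[u,v]=0$ and $[u,1][1,v]\ge\kappa$.*

*(B) There is a function $u$ with $\|u\|\le1/\kappa$ and $|[u,1]|\le\varepsilon_1$ such that the $2q$-vector $([1,\delta_y],[u,\delta_y])$ is $\kappa$-independent.*

*Then every probability density $w$ with $\|w-1\|\le\varepsilon_1$ and $\iint\psi w\,dFdG=0$ is a mixture of products $F_s\otimes G_s$ with $[F_s,G_s]=0$. Under (B), one can take $F\ll F_s$ and $G\ll G_s$.*

*Proof.* The constants $c,C$ depend only on $q$ and $\kappa$. By (A.1), there are functions $\xi_k(x)$ and $\zeta_k(y)$, bounded by $C$, such that $[\xi_k,1]$ and $[1,\zeta_k]$ equal the $k$-th unit vector.

*Step 1. Reduction and a seminorm.* We have $|[1,1]|\le\varepsilon_1/\kappa$. Replace $F$ by the distribution proportional to $(1-\sum_k[1,1]_k\xi_k)F$, and recompute $\xi_k$ and $\zeta_k$. Under (A), adjust $u$ so that the measure $uF$ is unchanged. Under (B), subtract $\sum_k[u,1]_k\xi_k$ from $u$.

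Each quantity in the hypotheses changes by $O(\varepsilon_1)$. After halving $\kappa$, we may therefore assume that $[1,1]=0$, that $[u,1]=0$ under (B), and that

$$w=1+\phi,\qquad\|\phi\|\le C\varepsilon_1,\qquad\iint\psi\phi\,dFdG=0 .$$

Let $\mathcal K$ be the convex cone of finite measures $\int\mu_s\otimes\nu_s\,\pi(ds)$, where $\pi,\mu_s,\nu_s$ are nonnegative measures and $[\mu_s,\nu_s]=0$. Under (B), require also $F\ll\mu_s$ and $G\ll\nu_s$. For a signed measure $\Gamma$, define

$$\rho(\Gamma)=\inf\{t>0:\ t(1\otimes1)+\Gamma\in\mathcal K\ \text{ and }\ t(1\otimes1)-\Gamma\in\mathcal K\}.$$

This is a seminorm on the space where it is finite, and $\rho(1\otimes1)\le1$. If $\rho(\phi)<1$, then $w\in\mathcal K$, and normalizing the components proves the lemma. It suffices to show that $\rho(\phi)\le C\|\phi\|$.

Call a function *moderate* if its values lie in $[1/2,3/2]$. If $f,g$ are moderate and $[f,g]=[f',g]=0$, then $(3\|f'\|f\pm f')\otimes g\in\mathcal K$. Hence

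$$\rho(f'\otimes g)\le3\|f'\|\,\rho(f\otimes g). \tag{A.2}$$

The same inequality holds with the roles of the groups exchanged.

*Step 2. Null products near the base pair.* We claim that

$$\rho(f\otimes g)\le C\|g\|\qquad\text{whenever }\|f-1\|\le c\text{ and }[f,g]=0. \tag{A.3}$$

By (A.2), it is enough to find a moderate $g_1$ with $[f,g_1]=0$ and $\rho(f\otimes g_1)\le C$.

Under (A), change the sign of $\psi$ if necessary and rescale $u,v$ so that $[u,1]=[1,v]=1$. They remain bounded by $C$. For $|s|\le c$, all three terms on the right of

$$2(1\otimes1)=(1+su)\otimes(1-sv)+(1-su)\otimes(1+sv)+2s^2\,u\otimes v$$

belong to $\mathcal K$. Thus $\rho\{(1+su)\otimes(1-sv)\}\le2$. Take $s=[f,1]/[f,v]$, which is $O(\|f-1\|)$, and put $g_1=1-sv$. Then $[f,g_1]=0$, and (A.2) gives the claim. Condition (A) is symmetric, so (A.3) also holds with the groups exchanged.

Under (B), rescale $u$ so that $f_1=1+u$ is moderate. For $f$ close to $1$, the vector $([f,\delta_y],[f_1,\delta_y])$ is $c$-independent. By (A.1), there is $g'$ with $[f,g']=-[f,1]$, $[f_1,g']=0$ and $\|g'\|\le C\|f-1\|$. Put $g_1=1+g'$. Each of the pairs

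$$(1,1),\quad(f_1,1),\quad(f_1,g_1),\quad(f,g_1)$$

is moderate and has zero bracket. Three applications of (A.2) give the claim.

*Step 3. Arbitrary products.* We claim that there are fixed signed measures $Z_1,\dots,Z_q$ such that, for all bounded $f$ and $g$,

$$\rho\Big(f\otimes g-\sum_k[f,g]_kZ_k\Big)\le C\|f\|\,\|g\|. \tag{A.4}$$

The argument of $\rho$ is linear in $f$, so it suffices to treat $f$ within a small constant distance of $1$.

Under (A), fix $t>0$ so small that the exchanged form of (A.3) applies to $g_0=1+tv$. Then $[1,g_0]=t$, and $[f,g_0]\ge t/2$ for $f$ close to $1$. With $Z_1=t^{-1}(1\otimes g_0)$ and $s=[f,g]/[f,g_0]$,

$$f\otimes g-[f,g]Z_1=f\otimes(g-sg_0)+s\,(f-[f,g_0]/t)\otimes g_0 .$$

Both products on the right have zero bracket, and the two forms of (A.3) apply to them.

Under (B), fix $t>0$ so small that (A.3) applies to $f_0=1+tu$. By (A.1), choose $g^{(k)}$ with $[f_0,g^{(k)}]$ equal to the $k$-th unit vector, and put $Z_k=f_0\otimes g^{(k)}$. Let $z=[f,g]$. For $f$ close to $1$, (A.1) gives $g'$ with $[f,g']=z$, $[f_0,g']=-z$ and $\|g'\|\le C\|g\|$. Then

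$$f\otimes g-\sum_kz_kZ_k=f\otimes(g-g')+(f+f_0)\otimes g'-f_0\otimes\Big(g'+\sum_kz_kg^{(k)}\Big).$$

All three products have zero bracket. Applying (A.3) with $f$, $(f+f_0)/2$ and $f_0$ proves (A.4).

*Step 4. General $\phi$.* Write $a(x)=[\delta_x,1]$. For a small constant $\tau>0$, put

$$\mu_x=F+\tau\Big(\delta_x-\sum_ka_k(x)\,\xi_kF\Big).$$

Then $\mu_x\ge F/2$ and $[\mu_x,1]=0$. Since $\int a\,dF=0$, we also have $\int\mu_x\,dF(x)=(1+\tau)F$.

The matrix with columns $[\mu_x,\zeta_k]$ is within $O(\tau)$ of the identity. There are therefore measurable functions $r_k(x)$, bounded by $C\|\phi\|$, such that

$$g_x=\phi(x,\cdot)-\sum_kr_k(x)\zeta_k\qquad\text{satisfies}\qquad[\mu_x,g_x]=0 .$$

Let $\Lambda=\int\mu_x\otimes g_x\,dF(x)$. For $t>\sup_x\|g_x\|$,

$$(1+\tau)t\,(1\otimes1)\pm\Lambda=\int\mu_x\otimes(t\pm g_x)\,dF(x)\in\mathcal K,$$

so $\rho(\Lambda)\le C\|\phi\|$. Moreover,

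$$\tau\phi-\Lambda=\tau\sum_kr_k\otimes\zeta_k-1\otimes\int g_x\,dF(x)+\tau\sum_k\xi_k\otimes\int a_k(x)g_x\,dF(x).$$

This is a sum of $2q+1$ products $f\otimes g$, each with $\|f\|\,\|g\|\le C\|\phi\|$. Their brackets add to zero, because $\psi$ integrates to zero against both $\phi$ and $\Lambda$. When (A.4) is applied to each product, the terms in $Z_k$ cancel. Hence $\rho(\tau\phi-\Lambda)\le C\|\phi\|$, and so $\rho(\phi)\le C\|\phi\|$. ∎

**Lemma 2.** *Let $\psi$ be $\kappa$-independent with $\|\psi\|\le1/\kappa$ and $|E\psi|\le\kappa^2/10$. There is $\lambda$ with $|\lambda|\le5|E\psi|/\kappa$ such that $1/(1+\lambda^T\psi)$ is a probability density under which $\psi$ has mean zero.*

*Proof.* If $E\psi=0$, take $\lambda=0$. Otherwise, on the stated ball we have $|\lambda^T\psi|\le1/2$, and hence

$$E\log(1+\lambda^T\psi)\le|\lambda|\,|E\psi|-\kappa|\lambda|^2/4 .$$

The right side is negative on the boundary, so the maximum is interior. At the maximum, $E\{\psi/(1+\lambda^T\psi)\}=0$, which also gives $E\{1/(1+\lambda^T\psi)\}=1$. ∎

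**Lemma 3.** *Let $\psi=h-\theta$. Suppose that a bounded $u$ satisfies $[u,1]=0$, and that the $2q$ components of $b(y)$ and $[u,\delta_y]$ are linearly independent in $L^2(G)$. Then the conclusions of Theorem 2 hold.*

*Proof.* Condition (B) and the other hypotheses of Lemma 1 hold with $2\kappa$ in place of $\kappa$, for some small $\kappa$. The quantities to be controlled are $[1,1]$, $[u,1]$ and the entries of the second moment matrices. Replacing $\psi$ by $h-\theta_0$ changes them by $O(|\theta_0-\theta|)$.

In (i), $|\theta_0-\theta|=O(\varepsilon)$, so Lemma 1 applies for small $\varepsilon$. For (ii), Jensen's inequality shows that $\psi$ is $\kappa$-independent whenever $[\delta_x,1]$ is. Lemma 2 then shows that the density of $W$ is $1+O(|\theta_0-\theta|)$, and Lemma 1 applies again.

For (iii), replace $F$ and $G$ by the empirical distributions. At $\theta_0=\theta$, each controlled quantity becomes the average of a bounded function over at most three sample indices. Its bias is $O\{1/\min(n_1,n_2)\}$, and changing one observation of group $k$ changes it by $O(1/n_k)$. By the bounded differences inequality [17], all these quantities are within any fixed distance of their population values, except with probability $C\exp\{-c\min(n_1,n_2)\}$. On that event, the argument for (ii) applies to the sample for all nearby $\theta_0$. ∎

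*Proof of Theorem 1.*

Let $\psi=h-\theta$. Condition (5) says that there are bounded $u,v\ge0$ with $[u,v]=0$ and $[u,1][1,v]>0$.

Suppose first that there are bounded $u_0,v_0$ with $[u_0,1]=[1,v_0]=0$ and $[u_0,v_0]\ne0$. We may take $\|u_0\|,\|v_0\|\le1/2$ and $[u_0,v_0]<0$. For small $t>0$, the functions $u=1+u_0+ta$ and $v=1+v_0+tb$ are positive, with

$$[u,1]>0,\qquad[1,v]>0,\qquad[u,v]<0 .$$

Adding a suitable positive constant to $u$ makes $[u,v]=0$ and leaves $[u,1]$ unchanged. Thus $h$ is intransitive. Also, $v_0$ is orthogonal to $b$ but not to $[u_0,\delta_y]$, so these two functions are linearly independent. By Lemma 3, (4) holds with probability tending to one.

In the remaining case, put $\xi=a/\sigma_{10}^2$ and $\zeta=b/\sigma_{01}^2$. For all bounded $u,v$, the bracket of $u-[u,1]\xi$ and $v-[1,v]\zeta$ is zero. Expanding this identity gives, almost everywhere,

$$\psi(x,y)=a(x)g(y)+f(x)b(y), \tag{A.5}$$

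where $f(x)=[\delta_x,\zeta]$ and $g(y)=[\xi,\delta_y]-[\xi,\zeta]b(y)$. These functions satisfy $Ef=Eg=1$ and $E(bg)=0$. The rank is now at most two, so the last assertion of the theorem is proved. It remains to prove the equivalence under (A.5).

*Sufficiency.* Let $u,v$ witness intransitivity, and put $A=(a,f)^T$. Write $\hat F$ for the empirical distribution. Almost surely $u(X)A(X)$ lies in the range $L$ of $\int uAA^TdF$. On $L$, the empirical version of this matrix converges to an invertible limit. Hence, for large $n$, there is $z\in L$, tending to zero, such that $\hat u=u(1+z^TA)$ satisfies

$$\hat u\ge0,\qquad\int\hat uA\,d\hat F=\int uA\,dF .$$

Construct $\hat v$ in the same way from $(b,g)^T$. By (A.5), the sample bracket of $\hat u$ and $\hat v$ is exactly zero. The law of large numbers gives the other hypotheses of Lemma 1(A), with a fixed $\kappa$. Lemma 2 gives $\max|n_1n_2w_{ij}-1|\to0$. Thus (4) holds with probability tending to one.

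*Necessity.* Suppose that $h$ is not intransitive. Define planar convex cones

$$\mathcal A=\Big\{\int u\,(a,f)\,dF\Big\},\qquad\mathcal B=\Big\{\int v\,(b,g)\,dG\Big\},$$

where $u$ and $v$ range over bounded nonnegative functions. Each contains a neighborhood of $(0,1)$. If $(x_1,x_0)\in\mathcal A$ and $(y_1,y_0)\in\mathcal B$ satisfy $x_1y_0+x_0y_1=0$, then $x_1y_1\le0$ by assumption.

Neither cone contains $(0,-1)$. Otherwise that cone would be the whole plane, and $(s,-1)$ together with $(s,1)$, for small $s\neq0$, would violate the preceding property. It follows that, whenever $x_1y_0+x_0y_1=0$,

$$(x_1-tx_0)(y_1+ty_0)\le0\qquad\text{for all real }t. \tag{A.6}$$

Indeed, if $x_1y_1<0$, the product equals $(y_1/x_1)(x_1-tx_0)^2$. If $x_1y_1=0$, either one of the two vectors is zero, or $x_1=y_1=0$ and $x_0,y_0>0$.

Almost surely $(a(X),f(X))\in\mathcal A$. To see this, note that the vector lies in the closure of $\mathcal A$, which adds at most two rays. A ray of positive probability already belongs to $\mathcal A$, as one sees by taking $u$ to be its indicator. The same holds for $\mathcal B$. Hence, almost surely, (A.6) applies to the means under every null pair supported on the samples.

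Write $\hat W$ for the mean under the weights. If (4) holds, then $\hat W\{(a-tf)(b+tg)\}\le0$ for all $t$. The constraint gives $\hat W(fb)=-\hat W(ag)$. Taking $t=\hat W(ag)$, we see that (4) implies

$$T:=\hat W(ab)+\hat W(ag)^2\{2-\hat W(fg)\}\le0 .$$

We show that $\liminf P(T>0)>0$. Let bars denote sample means, and put $\eta_1=\sigma_{10}^2Eg^2$ and $\eta_2=\sigma_{01}^2Ef^2$, so that $\eta^2=\eta_1+\eta_2$. Lemma 2 and an expansion of the constraint give

$$\hat\lambda=(\bar a+\bar b)/\eta^2+o_p(n^{-1/2}).$$

For bounded $\chi$, we have $\hat W(\chi)=\bar\chi-\hat\lambda\overline{\psi\chi}+\hat\lambda^2\overline{\psi^2\chi}+O_p(n^{-3/2})$. Also, $\overline{\psi ab}=\overline{a^2}\;\overline{bg}+\overline{af}\;\overline{b^2}$.

If $E(af)\ne0$, then $T=-\hat\lambda\sigma_{01}^2E(af)+o_p(n^{-1/2})$, and $P(T>0)\to1/2$.

If $E(af)=0$, put $D=E(\psi^2ab)$. Using $\hat W(ag)=\bar a-\eta_1\hat\lambda+o_p(n^{-1/2})$ and $\hat W(fg)\to1$, we obtain

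$$T=\hat\lambda\Big\{(\eta_2-\eta_1)\bar a-\sigma_{01}^2\overline{af}-\sigma_{10}^2\overline{bg}+(\eta_1^2+D)\hat\lambda\Big\}+o_p(n^{-1}).$$

Thus $nT$ converges in distribution to $L_1L_2$. Here $L_1$ and $L_2$ are the jointly normal centered limits of $\sqrt n$ times the two factors, and $L_1$ is nondegenerate. If $L_2$ is not a multiple of $L_1$, then $P(L_1L_2>0)>0$.

If $L_2$ is a multiple of $L_1$, comparing the contributions of the two samples gives constants $k_1,k_2$ with

$$\sigma_{10}^2\,bg=k_1b,\qquad\sigma_{01}^2\,af=k_2a,\qquad k_2-k_1=\eta_2-\eta_1 .$$

Taking $u=I(a\ne0)$ and $v=I(b\ne0)$ shows that $k_1,k_2\ge0$, since the cones omit $(0,-1)$. Furthermore,

$$D=Ea^3E(bg^2)+2E(a^2f)E(b^2g)+E(af^2)Eb^3=2k_1k_2 .$$

Therefore

$$L_2/L_1=-k_1\eta^2+\eta_1^2+2k_1k_2=(\eta_1-k_1)^2+k_1k_2 .$$

This is positive, because $k_1=\eta_1$ forces $k_2=\eta_2>0$. In all cases $\liminf P(T>0)>0$, so the probability of (4) does not tend to one. ∎

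*Proof of Theorem 2.*

We verify the hypothesis of Lemma 3 by a standard argument on locally linearly dependent operators [18]. Let $\psi=h-\theta$, and let $\mathcal U$ be the space of bounded $u$ with $[u,1]=0$. For $u\in\mathcal U$, let $T_ku$ be the function $[u,\delta_y]_k$, taken modulo the span of $b_1,\dots,b_q$. The restriction and the quotient each lower ranks by at most $q$. Hence $\sum_kt_kT_k$ has rank at least $q$ for every $t\ne0$.

Choose $u$ to maximize the dimension $m$ of $L=\operatorname{span}(T_1u,\dots,T_qu)$, and suppose that $m<q$. Then some nontrivial combination $T=\sum_kt_kT_k$ satisfies $Tu=0$. Its rank exceeds $m$, so $Tu'\notin L$ for some $u'\in\mathcal U$.

For small $s\ne0$, the span of the vectors $T_k(u+su')$ contains $Tu'$ and also $m$ vectors close to a basis of $L$. Its dimension exceeds $m$, a contradiction. Thus $m=q$, and Lemma 3 applies. ∎

*Proof of Corollary 2.*

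(i) Put $h_0=I\{F(x)<G(y)\}$. Since $G\le F$, we have $h_0\le h$, and $E(h-h_0)=\theta-1/2$. The variables $F(X)$ and $G(Y)$ are independent and uniform. By Corollary 1 and the preceding proof, applied to two uniform distributions, $h_0-1/2$ satisfies condition (B) with a universal $\kappa$ and $u=u_0\circ F$, for a fixed $u_0$ with zero bracket against $1$.

Replacing $h_0$ by $h$ changes each quantity in Lemma 1 by at most a universal multiple of $\theta-1/2$. By (6), the density of $W$ is $1+O(\theta-1/2)$. Lemma 1 applies when $\theta-1/2$ is below a universal constant.

(ii) Here $\theta=1/2$, so the density of $W$ is $2\theta_0$ on $\{x<y\}$ and $2(1-\theta_0)$ elsewhere. On the set $|z(x)|<|z(y)|$, we have $x<y$ exactly when $z(y)>0$. By symmetry, the restriction of $W$ to this set is a mixture of products $\delta_x\otimes\nu_x$, where $\nu_x$ gives probability $\theta_0$ to $\{y>x\}$. These are null pairs. The set $|z(y)|<|z(x)|$ is handled by conditioning on $y$, and ties have probability zero.

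(iii) Put $\omega=\sqrt2-1$. Since $\theta=1-(1-d)^2/2$, the condition $\theta>3/4$ is equivalent to $d>\omega(1-d)$. On $R=(0,1)\times(d,1+d)$, let $\chi$ equal $1$, $-\omega/2$ or $0$ according as both, one or neither of the inequalities $x\le d$ and $y\ge1$ hold. Let $\chi=-16$ outside $R$. Then

$$\int\chi\,dW=\{d^2-\omega d(1-d)\}/(2\theta)>0 .$$

We claim that $\chi$ has nonpositive mean under every null pair. Let $\beta$ be the probability outside $R$. The claim is clear for $\beta>1/4$. Otherwise, let $p$ and $p'$ be the conditional probabilities of $X>d$ and $Y<1$ given $R$. Within $R$, the event $X\ge Y$ implies both, so $pp'\ge1/2-\beta$. The conditional mean of $\chi$ is

$$K(p,p')=(1-p)(1-p')-\tfrac{\omega}{2}\{p(1-p')+p'(1-p)\}.$$

If $pp'\ge1/2$, put $s=(1-p)/p$ and $s'=(1-p')/p'$. Then $(1+\sqrt{ss'})^2\le(1+s)(1+s')\le2$. Hence $ss'\le\omega\sqrt{ss'}\le\omega(s+s')/2$, which gives $K\le0$.

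In general $p,p'\ge1/4$, so increasing each by at most $4\beta$ reaches the region $pp'\ge1/2$. The partial derivatives of $K$ are bounded by $2$, and thus $K\le16\beta$. The mean of $\chi$ is $(1-\beta)K-16\beta\le0$, as claimed.

It follows that $W$ is not a null mixture. For small $t>0$, the function $e^*+t\chi$ is a bounded positive e-variable. The derivative of $E\log(e^*+t\chi)$ at $t=0$ is $\int\chi\,dW>0$, which completes the proof. ∎

*Proof of Corollary 6.*

Let $W_N$ be the measure (3) for the $N$-th alternative. Lemma 2 and an expansion of the constraint give the multiplier $\lambda_N=\Delta/(\eta^2\sqrt N)+o(N^{-1/2})$. The density of $W_N$ relative to $F\otimes G$ tends uniformly to one. By Theorem 2(i), $W_N$ is eventually a null mixture.

Put $\psi_i=h(X_i,Y_i)-\theta_0$. The log-likelihood ratio of the alternative to $W_N^{\otimes N}$ is $\sum_i\log(1+\lambda_N\psi_i)$. It is asymptotically normal with variance $\Delta^2/\eta^2$. Its limiting mean is $\Delta^2/(2\eta^2)$ under the alternative and $-\Delta^2/(2\eta^2)$ under $W_N^{\otimes N}$. The Neyman-Pearson lemma gives the upper bound.

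To attain it, reject when

$$\sum_i\psi_i>z_\alpha\max\Big(\sum_i\psi_i^2,\ N\eta^2/2\Big)^{1/2}.$$

Under $H_0^*$ the summands are independent, centered and bounded. Take any sequence of null distributions, and a subsequence on which their average variance tends to a limit $v$. Then $N^{-1}\sum\psi_i^2\to v$ in probability, and $N^{-1/2}\sum\psi_i$ converges to a centered normal variable with variance $v$. The limiting size is therefore at most $\alpha$. Under the alternative, the central limit theorem gives the stated power. ∎
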